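# LAGRANGIAN STOCHASTIC MODELS AS LIMITS OF PARTICLE PATHS IN WEAK EULER FLOWS. APPLICATION TO THE LANGEVIN MODEL OF TURBULENT VELOCITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filters for turbulent velocities often assume that a fluid particle follows a stochastic model. We determine which models are compatible with the incompressible Euler equations, in the class of bounded weak solutions on the torus of dimension $d\ge2$ over a finite time interval. A process of finite kinetic action is a Wasserstein limit of particle laws of such solutions if and only if it is well mixed: its position is uniform at each time and its mean acceleration is a gradient. The approximating solutions can be chosen to have exactly one measure-preserving flow with continuous particle velocities. If a Hölder norm of the model velocity has a fourth moment, convergence holds in all weaker Hölder norms. If the mean fields are also smooth, the solutions can be given exactly the pressure and the local dissipation rate of the model. This applies to Pope's model of decaying homogeneous turbulence, for every value of the Kolmogorov constant. The solutions need not be continuous and are not shown to be vanishing viscosity limits.

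**Mathematics Subject Classification.** 35Q31; 76F55; 60H10; 60G35.

*Keywords and phrases:* Lagrangian stochastic model, well-mixed condition, Euler equations, convex integration, nonlinear filtering.

## INTRODUCTION

A velocity record can only be denoised if a law is available for the signal. Baehr [1] obtains this law from the *Lagrangian acquisition* of the fluid, which is the velocity field read along the path of a fluid particle. He models the acquisition by Pope's Langevin equation [13] and estimates the dissipation rate from its squared increments. The Langevin equation is phenomenological. This raises the question of whether the particles of an unforced incompressible fluid can move in this way, and more generally of which laws they can have.

Modellers use a necessary condition, due in slightly different forms to Thomson [18] and Pope [12]. Uniformly distributed particles must stay uniformly distributed, and their one-point statistics must obey the averaged equations of motion. This condition leaves the time correlations largely free. One might expect the equations of motion to impose further constraints, for instance on the Kolmogorov constant $C_0$ in the closure $\mathbb E[dV\otimes dV]=C_0\varepsilon I\,dt$. That closure is questioned on physical grounds in [10].

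We prove that for bounded weak solutions of the Euler equations on $\mathbb T^d$, $d\ge2$, the well-mixed condition is also sufficient, up to an arbitrarily small error in the law of the whole path. No Markov property or homogeneity is needed. For models with Hölder velocities, fourth moments and smooth mean fields, the pressure and the local dissipation rate are reproduced exactly.

Three earlier results are close to this one. Shnirelman [15] approximated the generalized flows of Brenier [3] by smooth incompressible flows when $d\ge3$, but these flows do not solve the momentum equation. In [16] he built a weak Euler solution with decreasing energy from a particular generalized flow, and the idea of passing through multiphase flows and separating the phases is his. Székelyhidi and Wiedemann [17] proved that every measure-valued solution is generated by weak solutions, which settles the question for the statistics at one point and one time. Our theorem is the counterpart of theirs for laws on path space.

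The h-principle of [4] gives Hölder continuous solutions, but it prescribes only the mean velocity and the Reynolds stress. Isett [11] studies the regularity of trajectories in such solutions. Work on the models themselves, such as [2], concerns their well-posedness. Our oscillatory corrections follow the method of De Lellis and Székelyhidi [7, 8]. The additional difficulty is that a correction must not deflect the particles, although they cross structures of arbitrarily small size.

Section 1 gives the definitions and the theorem. In section 2 a model is approximated by a mixture of interpenetrating smooth streams. In section 3 the streams are separated in space while their trajectories hardly move. Section 4 applies the result to the Langevin model, to its filter and to models with several particles.

## 1. LAGRANGIAN MODELS AND LAGRANGIAN ACQUISITIONS

Let $d\ge2$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $Q=[0,1]\times\mathbb T^d$. Any finite horizon reduces to this one by scaling. Smooth means $C^\infty$ up to the boundary, and $\|\cdot\|_\gamma$ is the $C^{0,\gamma}$ norm on $[0,1]$ or on $Q$. For a matrix field, $(\operatorname{div}A)_a=\sum_b\partial_bA_{ab}$.

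**Definition 1.1** (Well-mixed model). *A model is a process $X_t=X_0+\int_0^tV_s\,ds$ on $\mathbb T^d$ with $\mathbb E\int_0^1|V_t|^2dt<\infty$. It is well mixed if the following two conditions hold.*

**(W1)** *For every $t$, the position $X_t$ is uniformly distributed.*

**(W2)** *For every divergence-free $\varphi\in C_c^\infty((0,1)\times\mathbb T^d;\mathbb R^d)$, we have $\mathbb E\,I_\varphi(X)=0$, where*
$$I_\varphi(X)=\int_0^1V_t\cdot(\partial_t\varphi+V_t\cdot\nabla\varphi)(t,X_t)\,dt .$$

Put $g(v)=(v,\ v\otimes v,\ \tfrac12|v|^2v)$. The *mean fields* of the model are
$$M=(U,\Sigma,F)(t,x)=\mathbb E[g(V_t)\mid X_t=x],$$
where $F$ is defined when third moments exist. Consider the balance laws
$$\operatorname{div}U=0,\qquad \partial_tU+\operatorname{div}\Sigma+\nabla p=0, \tag{1}$$
$$\tfrac12\partial_t\operatorname{tr}\Sigma+\operatorname{div}(F+pU)=-\varepsilon. \tag{2}$$
Under (W1), condition (W2) is equivalent to (1). If $M$ is smooth, (1) determines a smooth *pressure* $p$ of zero spatial mean, and (2) defines the *dissipation rate* $\varepsilon$. We write $M\approx M'$ when $M-M'=(0,\kappa I,0)$ for a constant $\kappa$. Such fields have the same $p$ and $\varepsilon$.

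**Definition 1.2** (Lagrangian acquisition). *An Euler flow is a field $u\in L^\infty(Q;\mathbb R^d)$ such that $(u,u\otimes u)$ solves (1) in the sense of distributions. A Lagrangian acquisition of $u$ is a model that satisfies (W1) and $V_t=u(t,X_t)$ for $dt\otimes\mathbb P$-almost every $(t,\omega)$.*

A rough field may have many acquisitions. The fields that we construct have a canonical one.

**Definition 1.3** (Traceable flow). *An Euler flow $u$ is traceable if it has the following properties.*

1. *It belongs to $C([0,1];L^2)$, and $g(u)$ solves (1)–(2) with smooth $p$ and $\varepsilon$.*
2. *There are measure-preserving maps $\Phi_t$, invertible up to null sets, with $\Phi_0=\mathrm{id}$ and with $C^1$ trajectories, such that $\dot\Phi_t=u(t,\Phi_t)$ a.e. for every $t$. For every $\gamma<1$, the norm $\|\dot\Phi_\cdot(a)\|_\gamma$ is essentially bounded in $a$.*
3. *Every Lagrangian acquisition of $u$ with continuous velocity is almost surely equal to $\Phi_\cdot(X_0)$.*

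*The particle law of $u$ is the law of $\Phi_\cdot(a)$ for a uniform point $a$.*

For $M=g(u)$, equation (2) is the local energy balance of Duchon and Robert [9].

**Example 1.** Let $d=3$ and $C_0\geq0$. Let $k_t>0$ be smooth, with $\varepsilon_t=-\dot k_t>0$. Pope's simplified Langevin model of decaying turbulence is
$$dX_t=V_t\,dt,\qquad dV_t=-\Big(\frac12+\frac34C_0\Big)\frac{\varepsilon_t}{k_t}V_t\,dt+\sqrt{C_0\varepsilon_t}\,dB_t. \tag{3}$$
Here $X_0$ is uniform, $V_0\sim\mathcal N(0,\frac23k_0I)$, and $X_0,V_0,B$ are independent. Then $X_t$ is uniform and independent of $V$, and $V_t\sim\mathcal N(0,\frac23k_tI)$. Hence $M=(0,\frac23k_tI,0)$. The model is well mixed, with $p=0$ and dissipation rate $\varepsilon_t$.

**Example 2.** Consider a solution of an inhomogeneous model
$$dV_t=-\nabla p(t,X_t)\,dt+A(t,X_t)\big(V_t-\mathbb E[V_t\mid X_t]\big)dt+\sigma(t,X_t)\,dB_t$$
with bounded coefficients, and suppose that (W1) holds. Integration by parts gives $\mathbb EI_\varphi=\int_Q\varphi\cdot\nabla p=0$, so the model is well mixed.

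Let $\mathcal W$ be the Wasserstein distance of order 2 for the path metric $|X_0-X_0'|+\|V-V'\|_{L^2}$. Let $\mathcal W_\gamma\geq\mathcal W$ be the Wasserstein distance of order 4 for the *$\gamma$-metric* $|X_0-X'_0|+\|V-V'\|_\gamma$.

**Theorem 1.4.** *Let $d\ge2$ and let $X$ be a model with law $\eta$.*

*(i) The model is well mixed if and only if $\eta$ is a $\mathcal W$-limit of laws of Lagrangian acquisitions of Euler flows. In that case there are traceable flows $u_n$ whose particle laws $\eta_n$ satisfy $\mathcal W(\eta_n,\eta)\to0$.*

*(ii) Suppose that $X$ is well mixed and that $\mathbb E\|V\|_\beta^4<\infty$ for some $\beta\in(0,1]$. Then the $u_n$ can be chosen so that $\mathcal W_\gamma(\eta_n,\eta)\to0$ for every $\gamma\in(0,\beta)$.*

*(iii) Suppose, in addition to the hypotheses of (ii), that the mean fields of $X$ are smooth. Then all the $u_n$ in (ii) can be given exactly the pressure and the dissipation rate of $X$.*

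The necessity in (i) is immediate. An acquisition of an Euler flow is well mixed. The conditions (W1) and (W2) pass to $\mathcal W$-limits, because $X_t$ and $I_\varphi$ are continuous functions of the path and $I_\varphi$ has quadratic growth. Sections 2 and 3 prove the rest.

## 2. APPROXIMATION OF A MODEL BY A MIXTURE OF STREAMS

A *stream* is a smooth pair $(\rho,v)$ on $Q$ with $\rho>0$ and $\partial_t\rho+\operatorname{div}(\rho v)=0$. For a family of streams $(\rho_i,v_i)$, let $X_i(t,a)$ be the trajectory of $v_i$ issued from $a$. The *law* of the family is the sum of the images of the measures $\rho_i(0,a)\,da$ under $a\mapsto X_i(\cdot,a)$. If $\sum\rho_i=1$, this law satisfies (W1) and has mean fields $\sum\rho_ig(v_i)$.

Let $\mathcal V=\{-2,-1,1,2\}^d$ and $K=4^d$. A *batch* of mass $\theta$ and speed $s$ consists of the constant streams $(\theta/K,sc)$, $c\in\mathcal V$. It contributes $\theta\bar M_s$ to the mean fields, where $\bar M_s=(0,\frac52s^2I,0)$.

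**Definition 2.1** (Mixture). *A mixture $\mathcal S=(\rho_i,v_i)_{i\geq1}$ consists of finitely many arbitrary streams and infinitely many batches with bounded speeds. We require that $\sum\rho_i=1$, that the mean fields solve (1), and that*
$$\Delta_i:=\inf_{j\ne i}\ \min_Q|v_i-v_j|>0\qquad\text{for every }i. \tag{4}$$

The mean fields of a mixture are smooth, so it has a pressure and a dissipation rate. Condition (4) survives any uniformly small change of finitely many velocities. The batches are a reserve: each step of the construction spends one of them to cancel its errors.

### 2.1. Streams with prescribed moments

A *defect* is a smooth field $w=(w_0,w_1,w_2,w_3)$ on $Q$, with values in $\mathsf W=\mathbb R\times\mathbb R^d\times\mathrm{Sym}_d\times\mathbb R^d$, such that
$$\partial_tw_0+\operatorname{div}w_1=0,\qquad\int_{\mathbb T^d} w_0\,dx=0.$$
We measure it by $[w]_\gamma=\|w\|_\gamma+\|\operatorname{div}w_1\|_\gamma$.

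**Lemma 2.2** (Correction by a batch). *Let $0<\gamma<1$ and $s>0$. For every defect with $[w]_\gamma$ small enough, there are streams $(\rho_c,v_c)_{c\in\mathcal V}$ such that*
$$\sum_c\rho_c\,(1,g(v_c))=(1,\bar M_s)+w,$$
$$\|\rho_c-1/K\|_\gamma+\|v_c-sc\|_\gamma+\sup_a\|\dot X_c(\cdot,a)-sc\|_\gamma\le C[w]_\gamma .$$
*The threshold and the constant depend only on $d,\gamma,s$.*

*Proof.* We first make $w$ periodic in time. Extend $w_1,w_2,w_3$ by Seeley's reflection operator [14] in the variable $t$, cut off, and periodize with period 3. Subtract from $w_1$ its time integral multiplied by a bump of integral one supported outside $[0,1]$. Then put $w_0(t)=w_0(0)-\int_0^t\operatorname{div}w_1$. This gives a smooth defect on $\widetilde Q=(\mathbb R/3\mathbb Z)\times\mathbb T^d$ whose $C^\gamma$ norm is at most $C[w]_\gamma$.

For $J=(\rho,m)$ with $\rho>0$, set $H(J)=\rho\,(1,g(m/\rho))$. The first $1+d$ components of $H(J)$ are $J$ itself. Let $\bar J_c=(1,sc)/K$ and define
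$$Lj=\sum_cDH(\bar J_c)\,j_c,\qquad j\in(\mathbb R^{1+d})^{\mathcal V}.$$
We claim that for every nonzero $\zeta=(\zeta_0,\xi)\in\mathbb R^{1+d}$,
$$L\big((\zeta^\perp)^{\mathcal V}\big)=\{w\in\mathsf W:\ \zeta\cdot(w_0,w_1)=0\}. \tag{5}$$

The inclusion from left to right is clear. For the converse, let a linear form $\ell$ vanish on the left side, and put $P(v)=\ell(1,g(v))$. The vector
$$\nabla(\ell H)(1,v)=(P-v\cdot\nabla P,\ \nabla P)$$
is parallel to $\zeta$ for $v\in s\mathcal V$. A polynomial of degree at most three that vanishes on this grid is zero. So this vector equals $q(v)\zeta$ for all $v$, with $q$ a polynomial. It follows that $P=q\,(\zeta_0+\xi\cdot v)$ and $\nabla P=q\,\xi$. Hence $(\zeta_0+\xi\cdot v)\nabla q=0$, and $q$ is constant. The coordinates of $(1,g)$ are linearly independent polynomials, so $\ell$ is a multiple of $w\mapsto\zeta\cdot(w_0,w_1)$. This proves (5).

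Let $B(\zeta)$ be the Moore–Penrose inverse of the restriction of $L$ to $(\zeta^\perp)^{\mathcal V}$. The rank is constant by (5), so $B$ is smooth away from the origin. It is also even and homogeneous of degree zero. Set $B(0)=B((1,0,\dots,0))$. The Fourier multiplier $\mathcal B$ with this symbol is bounded on $C^\gamma(\widetilde Q)$, as is every multiplier with a smooth symbol of degree zero [5].

Let $\mathcal Y$ be the Banach space of fields $y\in C^\gamma(\widetilde Q;\mathsf W)$ with $\partial_ty_0+\operatorname{div}y_1=0$ and $\int y_0=0$. For $y\in\mathcal Y$, (5) gives $L\mathcal By=y$. Moreover each $(\mathcal By)_c$ has zero space-time divergence. The map
$$\mathcal F(y)=\sum_c\big[H(\bar J_c+(\mathcal By)_c)-H(\bar J_c)\big]$$
is smooth near $0$, since $C^\gamma$ is a Banach algebra. Its first $1+d$ components are $(y_0,y_1)$, so it takes values in $\mathcal Y$. Also $D\mathcal F(0)$ is the identity. The inverse function theorem gives a solution of $\mathcal F(y)=w$ with $\|y\|_\gamma\le C[w]_\gamma$.

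The local inverse of $\mathcal F$ commutes with the translations of $\widetilde Q$. The map $z\mapsto w(\cdot+z)$ is smooth with values in $\mathcal Y$, hence so is $z\mapsto y(\cdot+z)$. Thus $y$ is smooth, and $(\rho_c,\rho_cv_c)=\bar J_c+(\mathcal By)_c$ defines the required streams. The bound on $\dot X_c$ follows from the bound on $v_c$, because the trajectories are uniformly Lipschitz. ∎

The next lemma is a noiseless version of Thomson's Gaussian model [18].

**Lemma 2.3.** *Let $(\rho,m)$ be a stream of mass one, and let $\Gamma$ be a smooth positive definite matrix field. There is a model in which $X_t$ has density $\rho(t,\cdot)$ and the law of $V_t$ given $X_t=x$ is $\mathcal N(m(t,x),\Gamma(t,x))$. All moments of $\|V\|_{C^1}$ are finite.*

*Proof.* Put $A=\Gamma^{1/2}$ and let $\phi$ be the standard Gaussian density. Solve
$$\dot X=m(t,X)+A(t,X)Y,\qquad \dot Y=\big(\rho^{-1}\operatorname{div}(\rho A)\big)(t,X),$$
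with initial density $\rho(0,x)\phi(y)$. Since $\nabla\phi=-y\phi$, the function $\rho(t,x)\phi(y)$ solves the Liouville equation of this system. Finally $\dot Y$ is bounded, so $\|V\|_{C^1}\le C(1+|Y_0|^2)$. ∎

### 2.2. Discretization of a well-mixed model

**Lemma 2.4.** *Let $X$ be well mixed, with law $\eta$, and let $\delta>0$. There are smooth fields $M^*$ solving (1), and finitely many streams $(\rho_i,v_i)$ of total mass one, with the following properties. The velocities $v_i$ are pairwise different at every point. The law $\eta^\circ$ of the streams and the defect*
$$w=(1,M^*)-\sum_i\rho_i\,(1,g(v_i))$$
*satisfy*
$$\mathcal W(\eta^\circ,\eta)+\|w_0\|_\infty+\|w_1\|_{L^2_tL^\infty_x}+\|w_2\|_{L^1_tL^\infty_x}\le\delta. \tag{6}$$
*If $\mathbb E\|V\|^4_\beta<\infty$ and $0<\gamma<\beta$, one can obtain*
$$\mathcal W_\gamma(\eta^\circ,\eta)+[w]_\gamma\le\delta. \tag{7}$$
*In (7) one can take $M^*=M$ if $M$ is smooth, and $|v_i|\le s$ if $|V|\le s-1$.*

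*Proof.* Let $G$ be a smooth positive probability density concentrated near $0\in\mathbb T^d$. Translate $X$ by an independent variable with density $G$. The new model is well mixed and arbitrarily close to $X$. Its mean fields are
$$M^G(t,x)=\mathbb E\big[g(V_t)\,G(x-X_t)\big].$$
For every $m$ we have $\Sigma^G\in L^1_tC^m_x$. Under the Hölder hypothesis we have $M^G\in C^\beta_tC^m_x$. If $\Pi$ denotes the Leray projector, (1) gives
$$U^G(t)=U^G(0)-\int_0^t\Pi\operatorname{div}\Sigma^G .$$

Mollify $\Sigma^G$ and $F^G$ in time to get $\Sigma^*$ and $F^*$. For (6), simply take $F^*=0$. Define $U^*$ by the last formula with $\Sigma^*$ in place of $\Sigma^G$. Then $M^*$ is smooth, solves (1), and is arbitrarily close to $M^G$ in the norms of (6), respectively (7). If $M$ is smooth, then $M^G=G*M$ is close to $M$, and we take $M^*=M$ instead.

Now keep $G$ fixed. Approximate $X$ by a random path that takes finitely many smooth values $y_i$, with probabilities $q_i>0$. For (6) the approximation is in $L^2$ for the first path metric. For (7) it is in $L^4$ for the $\gamma$-metric, which is possible by mollification because $\gamma<\beta$. Mollification preserves a bound on $|V|$. Set
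$$\rho_i=q_i\,G(x-y_i(t)),\qquad v_i=\dot y_i(t).$$

Consider the maps $y\mapsto(1,g(\dot y))\,\partial^\alpha G(x-y)$ for $|\alpha|\le1$. They are continuous from the $\gamma$-metric to $C^\gamma(Q)$, with growth of order at most four. For the first path metric, their first three components are continuous in the norms of (6), with at most quadratic growth. Their expectations therefore converge, which gives (6) and (7).

Finally replace $y_i(t)$ by $y_i(t)+ta_i$ with $a_i$ very small. Since $d\ge2$, the range of $\dot y_i-\dot y_j$ is a null set. For almost every choice of the $a_i$, the velocities are then pairwise different at all times. ∎

**Proposition 2.5.** *The law of a well-mixed model is a $\mathcal W$-limit of laws of mixtures. Under the hypotheses of Theorem 1.4 (ii), it is a $\mathcal W_\gamma$-limit for each $\gamma\in(0,\beta)$. Under those of (iii), these mixtures can be given the pressure and the dissipation rate of the model.*

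*Proof.* We assume the hypotheses of (ii) in the first three steps.

*Step 1: cancelling the defect.* Fix $s\ge1$ and $\theta\in(0,1)$. Take the streams of (7) and multiply their densities by $1-\theta$. For each $b\ge1$, add a batch of mass $\theta2^{-b}$ and speed $s(1+2^{-b})$. Apply Lemma 2.2 to the defect $2(1-\theta)w/\theta$ with speed $3s/2$. Multiply the resulting densities by $\theta/2$, and substitute these streams for the first batch. This is possible if $\delta$ is small in terms of $s$ and $\theta$.

The total density is now one, and the mean fields are $\approx(1-\theta)M^*$. The law $\eta'$ of the family is well mixed, its velocities are bounded in $C^1$, and
$$\mathcal W_\gamma(\eta',\eta)^4\le\delta^4+C\theta\big(s^4+\mathbb E\|V\|_\gamma^4\big). \tag{8}$$

Suppose that $|V|\le s-1$. The grids $s(1+2^{-b})\mathcal V$ are pairwise disjoint and lie outside the ball of radius $s\sqrt2$. They accumulate only on $s\mathcal V$, which they do not meet. So (4) holds for small $\delta$, and the family is a mixture.

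*Step 2: unbounded velocities.* Apply Step 1 with $s=1$ and a small $\theta_1$. This gives a law $\eta_1$ close to $\eta$ with bounded velocities. Apply Step 1 again to $\eta_1$, with $s$ large and then $\theta_2$ small. The result is a mixture, and it is close to $\eta$ by (8).

*Step 3: exact pressure and dissipation.* Let $M$ be smooth and write $4M=(N_1,N_2,N_3)$. We first build a model with mean fields $\approx4M$. Take the equal-weight combination of the $2d$ models of Lemma 2.3 that have density one, means $N_1\pm be_a$, and covariances
$$N_2-N_1\otimes N_1+(\Lambda\pm\psi_a)I,\qquad a=1,\dots,d.$$
Here $b$ and $\Lambda$ are constants and $\psi$ is a smooth vector field. The first two mean fields are $N_1$ and $N_2+(\Lambda+b^2/d)I$. The third is
$$F_b+\Big(\frac d2+1\Big)\Big(\Lambda N_1+\frac bd\,\psi\Big),$$
where $F_b$ is smooth and depends neither on $\Lambda$ nor on $\psi$. Choose $\psi$ to make this equal to $N_3$. If $b>2d\|N_1\|_\infty$, then $|\psi|\le\Lambda/2+C_b$. The covariances are therefore positive for large $\Lambda$.

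Apply Step 1 to this model with $\theta=1/2$. We obtain a fixed well-mixed law $\eta_2$ with velocities bounded in $C^1$ and mean fields $\approx2M$. The law $\eta_1$ of Step 2 has mean fields $\approx(1-\theta_1)M$. In the second half of Step 2, choose $s$ large enough for both laws, and replace $\eta_1$ by $(1-\sigma)\eta_1+\sigma\eta_2$, where
$$(1-\theta_2)\big[(1-\sigma)(1-\theta_1)+2\sigma\big]=1.$$
The number $\sigma$ is positive and tends to zero with $\theta_1$ and $\theta_2$. The resulting mixture has mean fields $\approx M$, as required.

*Step 4: finite action.* It remains to approximate a general well-mixed model in $\mathcal W$ by models that satisfy the hypotheses of (ii). Fix $\theta$, put $\kappa=(1-\theta)/\theta$, and take the streams of (6). Define
$$\rho=1+\kappa w_0,\qquad \rho m=\kappa w_1,\qquad \rho\Gamma=\kappa w_2-\rho\,m\otimes m+e(t)I .$$
For small $\delta$ we have $\rho\ge1/2$. By (6) we can also choose a smooth $e>0$ with $\int e\le1$ that makes $\Gamma$ positive definite. The law $\eta'$ given by Lemma 2.3 then has action bounded by a dimensional constant.

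The law $(1-\theta)\eta^\circ+\theta\eta'$ has uniform positions. Its first two mean fields are $(1-\theta)U^*$ and $(1-\theta)\Sigma^*+\theta e(t)I$, so it is well mixed. It satisfies the hypotheses of (ii) with $\beta=1$, and it tends to $\eta$ as $\theta$ and $\delta$ tend to zero. ∎

## 3. SEPARATION OF THE STREAMS

A mixture would be an Euler flow if its densities took only the values 0 and 1. We move towards this situation by increasing $\int\sum\rho_i^2\,dx$.

Let $\|f\|_*=\sup\{\int f\varphi\,dx:\|\varphi\|_{C^1}\le1\}$. We compare two mixtures by
$$\mathsf d_\gamma(\mathcal S,\mathcal S')=\sup_i\|v_i-v_i'\|_\infty+\sup_{i,a}\|\dot X_i(\cdot,a)-\dot X_i'(\cdot,a)\|_\gamma+\sum_i\sup_t\|\rho_i(t)-\rho_i'(t)\|_* .$$
The velocities are thus compared in strong norms, while the densities are compared only weakly.

### 3.1. Exchange between two streams

**Lemma 3.1.** *Let $\mathcal S$ be a mixture, $0<\gamma<1$ and $\delta>0$. Select two streams, labelled 1 and 2, and a batch that contains neither. By changing only these streams and this batch, one obtains a mixture $\mathcal S'$ with the same $p$ and $\varepsilon$ such that*
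$$\mathsf d_\gamma(\mathcal S,\mathcal S')\le\delta,\qquad\rho_1'+\rho_2'=\rho_1+\rho_2,\qquad\rho'_k\ge\rho_k/3\quad(k=1,2),$$
*and, for every $t$,*
$$\int(\rho_1'^2+\rho_2'^2)\,dx\ \ge\ \int(\rho_1^2+\rho_2^2)\,dx+4^{-d-1}\int\rho_1^2\rho_2^2\,dx-\delta . \tag{9}$$

*Proof.* We arrange the two streams in thin layers parallel to their relative velocity. The batch then cancels the resulting errors in (1) and (2).

*Step 1: wave packets.* Let $r=1/n$ with $n$ large. Constants may depend on $\mathcal S$ but not on $r$. Take $\chi\in C_c^\infty((-1,1)\times(-\frac14,\frac14)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]\times[-\frac18,\frac18]^d$. Consider the centres
$$z_\ell=(t_\ell,x_\ell)=r\,\big(l,\ m+\tfrac l2e_1\big),\qquad 0\le l\le n,\quad m\in(\mathbb Z/n\mathbb Z)^d,$$
and put $\chi_\ell(z)=\chi((z-z_\ell)/r)$. These functions have disjoint supports. At every time, $\sum\chi_\ell^2=1$ on an $r$-periodic set of measure $4^{-d}$.

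Since $d\geq2$, there is a unit vector $\xi_\ell$ orthogonal to $(v_1-v_2)(z_\ell)$. On the support of $\chi_\ell$, define
$$\phi_\ell=\xi_\ell\cdot\big(x-x_\ell-(t-t_\ell)\,v_1(z_\ell)\big).$$
Let $D_k=\partial_t+v_k\cdot\nabla$. For both $k=1$ and $k=2$ we have
$$D_k\phi_\ell=\xi_\ell\cdot\big(v_k-v_k(z_\ell)\big),\qquad|\partial^\alpha D_k\phi_\ell|\le C_\alpha r^{1-|\alpha|}. \tag{10}$$

We use two classes of families of functions indexed by $r$. Write $f\in\mathcal O^s$ if $\|f\|_{C^m(Q)}\le C_mr^{s-2m}$ for all $m$. Write $f\in\mathcal P^s$ if
$$f=\operatorname{Re}\sum_\ell a_\ell\, e^{\mathrm i\phi_\ell/r^2},\qquad\operatorname{supp}a_\ell\subset\operatorname{supp}\chi_\ell,\qquad|\partial^\alpha a_\ell|\le C_\alpha r^{s-|\alpha|}.$$
Then $\mathcal P^s\subset\mathcal O^s$. Both classes are stable under multiplication by a fixed smooth function, and a derivative lowers $s$ by two. By (10), the material derivatives lose only one power:
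$$D_k\,\mathcal P^s\subset\mathcal P^{s-1}. \tag{11}$$

We need the following inversion of the divergence, in the spirit of [8].

> Let $f\in\mathcal P^s+\mathcal O^m$ be a scalar (or vector) field with zero spatial mean at each time. Then $f$ is the divergence of a vector (or symmetric matrix) field in $\mathcal P^{s+2}+\mathcal O^m$.

To see this, replace each amplitude $a_\ell$ by $-\mathrm ir^2a_\ell\xi_\ell$ in the scalar case. In the vector case, replace it by
$$-\mathrm ir^2\big(a_\ell\otimes\xi_\ell+\xi_\ell\otimes a_\ell-(a_\ell\cdot\xi_\ell)\,\xi_\ell\otimes\xi_\ell\big).$$
The divergence of the new field reproduces the packets up to an error in $\mathcal P^{s+1}$. After finitely many repetitions, the remainder lies in $\mathcal O^m$ and has zero mean. Invert it by applying the same formulas to each spatial Fourier mode. This operator has order $-1$ and an integrable kernel, so it preserves $\mathcal O^m$.

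The same repetition shows that the spatial mean of an element of $\mathcal P^s$ lies in every $\mathcal O^m$. This remains true if the phases are doubled.

*Step 2: the new streams.* Put
$$\Psi=\tfrac12r^2\rho_1\rho_2\sum_\ell\chi_\ell\,\xi_\ell\sin(\phi_\ell/r^2)\in\mathcal P^2,\qquad\Psi_1=\Psi,\quad\Psi_2=-\Psi,$$
and
$$h_k=\operatorname{div}\Psi_k\in\mathcal P^0,\qquad n_k=-D_k\Psi_k+\Psi_k\cdot\nabla v_k-\Psi_k\operatorname{div}v_k\in\mathcal P^1 .$$
A direct computation gives
$$h_kv_k+n_k=-\partial_t\Psi_k+\operatorname{div}(v_k\otimes\Psi_k-\Psi_k\otimes v_k). \tag{12}$$
Hence $\partial_th_k+\operatorname{div}(h_kv_k+n_k)=0$. Moreover
$$h_1=-h_2=\tfrac12\rho_1\rho_2\sum_\ell\chi_\ell\cos(\phi_\ell/r^2)+O(r).$$
For small $r$, the formulas
$$\rho_k'=\rho_k+h_k,\qquad v_k'=v_k+n_k/\rho_k'$$
therefore define streams, with $\rho_k'\ge\rho_k/3$ and an unchanged sum of densities.

We have $\|h_k(t)\|_*=O(r^2)$. The increase of $\int(\rho_1^2+\rho_2^2)$ is
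$$2\int h_1(\rho_1-\rho_2)+2\int h_1^2=\frac14\int\rho_1^2\rho_2^2\sum_\ell\chi_\ell^2+O(r),$$
uniformly in $t$. This gives (9).

*Step 3: the trajectories.* Let $b_k=n_k/\rho_k'$. Since $b_k\in\mathcal O^1$, we have $b_k=O(r)$ and $\nabla b_k=O(r^{-1})$. By (11), $D_kn_k=O(1)$ and $D_k\rho_k'=O(r^{-1})$, so $D_kb_k=O(1)$. The new acceleration
$$(\partial_t+v_k'\cdot\nabla)v_k'=D_kv_k+b_k\cdot\nabla v_k+D_kb_k+b_k\cdot\nabla b_k$$
is thus bounded independently of $r$.

Gronwall's lemma, with the Lipschitz constant of $v_k$, gives $|X_k'-X_k|+|\dot X'_k-\dot X_k|\le Cr$. Interpolating with the bound on the accelerations, we obtain
$$\sup_a\|\dot X_k'(\cdot,a)-\dot X_k(\cdot,a)\|_\gamma\le Cr^{1-\gamma}.$$

*Step 4: the balance laws.* By Taylor's formula, the mean fields have changed by $\widetilde M+E$, where
$$\widetilde M=(\widetilde U,\widetilde\Sigma,\widetilde F)=\sum_{k=1,2}\big[h_k\,g(v_k)+Dg(v_k)\,n_k\big]\in\mathcal P^0 .$$
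The remainder $E$ consists of terms that are quadratic or cubic in $n_k$. It lies in $\mathcal O^2$, and its first component is zero. By (12), $\widetilde U$ is the divergence of an antisymmetric matrix field. So it is divergence-free and has zero mean.

Let $P$ be a polynomial, and drop the index $k$. Put $\pi=n\cdot(\nabla P)(v)$. The continuity equation for $h$ gives
$$\partial_t\big(hP(v)+\pi\big)+\operatorname{div}\big((hP(v)+\pi)\,v+P(v)\,n\big)=h\,D[P(v)]+n\cdot\nabla[P(v)]+D\pi+\pi\operatorname{div}v .$$
The right side lies in $\mathcal P^0$ by (11). Taking $P(v)=v_a$ and $P(v)=\frac12|v|^2$, and summing over $k$, we find
$$\partial_t\widetilde U+\operatorname{div}\widetilde\Sigma\in\mathcal P^0,\qquad\tfrac12\partial_t\operatorname{tr}\widetilde\Sigma+\operatorname{div}\widetilde F\in\mathcal P^0 .$$

By Step 1 there is a symmetric $R\in\mathcal P^2+\mathcal O^4$ with $\operatorname{div}R=\partial_t\widetilde U+\operatorname{div}\widetilde\Sigma$. Add to $R$ a multiple of $I$ that depends only on $t$, so that $\int\operatorname{tr}(\widetilde\Sigma-R)\,dx=0$. This multiple lies in $\mathcal O^4$. Since $\operatorname{div}(p\widetilde U)=\widetilde U\cdot\nabla p$, the function
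$$\tfrac12\partial_t\operatorname{tr}(\widetilde\Sigma-R)+\operatorname{div}(\widetilde F+p\widetilde U)$$
lies in $\mathcal P^0+\mathcal O^2$. It has zero mean, so it equals $\operatorname{div}S$ for some $S\in\mathcal O^2$. Consequently, if $M$ denotes the mean fields of $\mathcal S$, then $M+\widetilde M-(0,R,S)$ solves (1)–(2) with the original $p$ and $\varepsilon$.

Let $\theta$ be the mass of the selected batch. The defect
$$w=-\theta^{-1}\big(0,\ E+(0,R,S)\big)$$
has $w_0=0$ and $w_1=0$, and it lies in $\mathcal O^2$. Hence $[w]_\gamma\le Cr^{2-2\gamma}$. Replace the batch by the streams of Lemma 2.2, with densities multiplied by $\theta$. The mean fields become exactly $M+\widetilde M-(0,R,S)$.

All the changes tend to zero in $\mathsf d_\gamma$ as $r\to0$. In particular (4) is preserved. ∎

**Proposition 3.2.** *Let $\mathcal S$ be a mixture, $0<\gamma<1$ and $\delta>0$. There is a mixture $\mathcal S'$ with the same $p$ and $\varepsilon$ such that*
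$$\mathsf d_\gamma(\mathcal S,\mathcal S')\le\delta,\qquad\inf_t\int\sum_i\rho_i'^2\,dx\ge1-\delta .$$

*Proof.* Choose a set $\mathcal I$ of $N$ streams whose complement is a union of batches of total mass $\mu\le\delta/4$. Let
$$Z(t)=\int\sum_{i,j\in\mathcal I,\ i\ne j}\rho_i\rho_j\,dx=(1-\mu)^2-\int\sum_{i\in\mathcal I}\rho_i^2\,dx .$$
A *cycle* applies Lemma 3.1 once to every pair in $\mathcal I$, each time with an unused batch outside $\mathcal I$.

During a cycle, each density in $\mathcal I$ stays above $3^{-N}$ times its value at the start of the cycle. By (9) and the Cauchy–Schwarz inequality, a cycle replaces $Z(t)$ by at most
$$Z(t)-cZ(t)^2+\delta'.$$
Here $c=c(N,d)\in(0,\frac12]$, and $\delta'$ is as small as we wish. The map $Z\mapsto Z-cZ^2$ is increasing on $[0,1]$, and its iterates tend to zero. So a number of cycles that depends only on $N,d,\delta$ gives $\sup_tZ\le\delta/2$. Choose the tolerances in these finitely many exchanges small enough, and with sum at most $\delta$. ∎

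### 3.2. The limiting Euler flow

**Proposition 3.3.** *Let $\mathcal S_0$ be a mixture and $0<\gamma<1$. Its law is a $\mathcal W_\gamma$-limit of particle laws of traceable flows that have the same $p$ and $\varepsilon$.*

*Proof.* Fix exponents $\gamma\le\gamma_q\uparrow1$ and a small $\delta_0>0$. Given $\mathcal S_q$ and $\delta_q$, obtain $\mathcal S_{q+1}$ from Proposition 3.2 with exponent $\gamma_q$ and tolerance $\delta_q/2$. For $q\geq1$, let $L_q$ bound the $C^1$ norms and Lipschitz constants of all densities and velocities of $\mathcal S_q$. Once $\mathcal S_q$ is known, choose $\delta_q$ so that
$$\delta_q\le\tfrac12\delta_{q-1},\qquad\delta_q\,e^{L_q}\le2^{-q},\qquad3\delta_q\le\min_{i\le q}\Delta_i(\mathcal S_q). \tag{13}$$

The velocities converge uniformly to continuous fields $v_i$. The trajectories converge to integral curves $X_i(\cdot,a)$ of $v_i$. The densities converge weakly at every time to functions $\rho_i\ge0$ with $\sum\rho_i=1$. The limit is within $\delta_q$ of $\mathcal S_q$ for $\mathsf d_{\gamma_q}$. In particular $\|\dot X_i(\cdot,a)\|_{\gamma'}$ is bounded in $(i,a)$ for every $\gamma'<1$. By (13), the limit velocities still satisfy (4).

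*The field.* At every time,
$$\int\sum_i\rho_i\rho_i^q\,dx\ge1-\delta_{q-1}-\delta_qL_q\longrightarrow1 .$$
Since $\sum(\rho^q_i)^2\le1$, the Cauchy–Schwarz inequality gives $\int\sum\rho_i^2\ge1$. Hence $\rho_i(t)=\mathbf 1_{E_i(t)}$, where the sets $E_i(t)$ partition $\mathbb T^d$ up to a null set. Define
$$u=\sum_i\mathbf 1_{E_i(t)}\,v_i .$$

Each $\rho_i$ is weakly continuous in time and has constant $L^2$ norm, so it is strongly continuous. The masses are summable and the $v_i$ are uniformly bounded. Thus $u\in L^\infty\cap C([0,1];L^2)$.

Moreover $g(u)=\sum\rho_ig(v_i)$ is the limit, in the sense of distributions, of the mean fields of $\mathcal S_q$. For fixed $p$ and $\varepsilon$, the equations (1)–(2) are affine in the mean fields. So $g(u)$ solves them.

*The flow.* Suppose that two integral curves of $v_i$ meet at some time. Comparison with $v_i^q$ shows that they stay within $2\delta_qe^{L_q}$ of each other for every $q$. By (13) they coincide. Together with Peano's existence theorem, this shows that $X_i(t,\cdot)$ is a homeomorphism.

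Passing to the limit in the identity $X_i^q(t,\cdot)_\#\rho_i^q(0)=\rho_i^q(t)$, we see that $X_i(t,\cdot)$ carries Lebesgue measure on $E_i(0)$ to Lebesgue measure on $E_i(t)$. Set
$$\Phi_t(a)=X_i(t,a)\qquad\text{for }a\in E_i(0).$$
These maps have property 2 of Definition 1.3.

*Uniqueness.* Let $Y$ be an acquisition of $u$ with continuous velocity. There is a countable dense set $\mathcal T$ of times with the following property: almost surely, for each $t\in\mathcal T$, we have $\dot Y_t=v_i(t,Y_t)$ for the index $i$ such that $Y_t\in E_i(t)$.

For such a path, the set $T_i=\{t:\dot Y_t=v_i(t,Y_t)\}$ is closed. It is also open. Indeed, near a point of $T_i$ we have $|\dot Y_t-v_i(t,Y_t)|<\Delta_i$. This forces $\dot Y_t=v_i(t,Y_t)$ at the nearby times of $\mathcal T$, and then at all nearby times by continuity.

Fix $t_1\in\mathcal T$ and let $i$ be the index with $Y_{t_1}\in E_i(t_1)$. Then $T_i=[0,1]$, so $Y=X_i(\cdot,Y_0)$. Since $Y_{t_1}$ is uniform, the point $Y_0=X_i(t_1,\cdot)^{-1}(Y_{t_1})$ lies in $E_i(0)$ almost surely. Thus $Y=\Phi_\cdot(Y_0)$, and $u$ is traceable.

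*The particle law.* This law is $\sum_i(X_i)_\#\rho_i(0)$. Replacing each $X_i$ by the trajectory $X_i^0$ of $\mathcal S_0$ changes it by at most $\delta_0$ in $\mathcal W_\gamma$. The maps $a\mapsto X_i^0(\cdot,a)$ are continuous and uniformly bounded for the $\gamma$-metric. Also $\sum_i\|\rho_i(0)-\rho^0_i(0)\|_*\le\delta_0$. So $\sum_i(X^0_i)_\#\rho_i(0)$ converges weakly to the law of $\mathcal S_0$ as $\delta_0\to0$. The supports are bounded, so it also converges in $\mathcal W_\gamma$. ∎

*Proof of Theorem 1.4.* Necessity was shown in section 1. For the other statements, combine Propositions 2.5 and 3.3. In (ii) and (iii), use a diagonal sequence with $\gamma\uparrow\beta$. ∎

## 4. APPLICATION TO MODELS OF TURBULENT VELOCITIES

### 4.1. The Langevin model and its filter

As in [1], consider observations
$$Y_m=h(X_{t_m},V_{t_m})+\sigma W_m,\qquad m=1,\dots,N.$$
Here $h$ is continuous, $\sigma>0$, and the $W_m$ are standard Gaussian vectors, independent of each other and of the signal. For a signal law $\eta$ and a record $y$, the optimal filter is the Feynman–Kac measure
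$$\hat\eta^{\,y}(f)=\frac{\eta(f\,G^y)}{\eta(G^y)},\qquad G^y=\exp\Big(-\frac1{2\sigma^2}\sum_m|y_m-h(X_{t_m},V_{t_m})|^2\Big).$$

**Corollary 4.1.** *Let $\eta$ be the law of the Langevin model (3), with any $C_0\ge0$. There are traceable Euler flows $u_n$ on $\mathbb T^3$, all with local dissipation rate exactly $\varepsilon_t$, whose particle laws $\eta_n$ have the following properties.*

1. *For every $\gamma\in(0,\frac12)$, $\mathcal W_\gamma(\eta_n,\eta)\to0$.*
2. *For every observation scheme as above, the law of the record converges in total variation. For every record $y$, the filter $\hat\eta_n^{\,y}$ converges weakly to $\hat\eta^{\,y}$.*
3. *For every $t<1$,*
$$\lim_{\tau\downarrow0}\ \lim_{n\to\infty}\frac{\eta_n\big(|V_{t+\tau}-V_t|^2\big)}{3\tau}=C_0\,\varepsilon_t .$$

*Proof.* The model has smooth mean fields, and $\mathbb E\|V\|_\beta^4<\infty$ for every $\beta<\frac12$. Theorem 1.4 and a diagonal sequence give the flows and the first statement.

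The function $G^y$ is bounded, positive and continuous on path space, so the filters converge. The density of the record is a constant multiple of $y\mapsto\eta_n(G^y)$. It converges pointwise, and Scheffé's lemma applies.

In the third statement, the inner limit is the corresponding moment of (3). Itô's formula gives the outer limit. ∎

The Langevin filter is thus a limit of exact optimal filters for particles of unforced weak Euler flows. On the other hand, the same dissipation rate is compatible with every $C_0$. So the constant that converts squared increments into a dissipation rate cannot be deduced from the weak Euler equations and the local energy balance.

### 4.2. Models with several particles

Models of relative dispersion [19] prescribe the joint motion of several particles. A random field gives such a law by releasing particles from independent uniform points, chosen independently of the field. The next result shows that only pairs need to be checked.

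**Corollary 4.2.** *Let $d\geq2$ and let $(X^j)_{j\ge1}$ be an exchangeable sequence of models with $\mathbb E\|V^1\|_{L^2}^4<\infty$. The following statements are equivalent.*

*(a) The pair $(X^1_t,X^2_t)$ is uniform on $\mathbb T^{2d}$ for every $t$, and $\mathbb E[I_\varphi(X^1)I_\varphi(X^2)]=0$ for every $\varphi$ as in (W2).*

*(b) There are random traceable flows $u_n$ such that, for every $N$, the law of $N$ particles of $u_n$ converges to that of $(X^1,\dots,X^N)$. The convergence is in the Wasserstein distance of order 2, for the product of the path metrics that define $\mathcal W$.*

*Proof.* By de Finetti's theorem, the $X^j$ are conditionally independent with a common random law $\eta$. Statement (a) gives
$$\mathbb E\Big[\Big(\eta\big(f(X_t)\big)-\int f\Big)^2\Big]=0,\qquad\mathbb E\big[\eta(I_\varphi)^2\big]=0,$$
for all continuous $f$, all $t$ and all $\varphi$. Using countable dense families, we see that $\eta$ is almost surely well mixed.

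Choose a sequence of traceable flows whose particle laws are $\mathcal W$-dense among all particle laws. Let $u_n$ be the first one whose particle law is within $1/n$ of $\eta$. It exists by Theorem 1.4 and is a measurable function of $\eta$. This gives (b).

Conversely, assume (b), and let $\eta_n$ be the random particle laws. The uniformity of the pair passes to the limit. Let $I^R$ be $I_\varphi$ truncated at $\pm R$. We have $\eta_n(I_\varphi)=0$, and the actions are uniformly integrable. Hence $\sup_n\mathbb E|\eta_n(I^R)|\to0$ as $R\to\infty$.

The moments of the bounded variable $\eta_n(I^R)$ are expectations over finitely many particles. So this variable converges in law to $\eta(I^R)$. Letting $R\to\infty$ gives $\eta(I_\varphi)=0$ almost surely, and (a) follows. ∎

## 5. OUTCOMES AND FURTHER DEVELOPMENTS

For bounded weak Euler solutions on the torus, in dimension at least two, the closure of the set of particle laws is exactly the set of well-mixed models of finite action. Any further selection criterion that is stable under these limits must use more than the weak equations.

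The Hölder norms in Theorem 1.4 (ii) cannot be replaced by a norm that controls the acceleration. Suppose that an acquisition of an Euler flow $u$ has an absolutely continuous velocity with $\mathbb E\int|\dot V_t|\,dt<\infty$. By (W2), the integrable field $\mathbb E[\dot V_t\mid X_t=x]$ is orthogonal to the divergence-free test fields. By mollification and dominated convergence, it is orthogonal to $\chi(t)u$ for every $\chi\in C_c^\infty(0,1)$. So $\mathbb E|V_t|^2$ is constant. This excludes the model (3) with $C_0=0$, although its paths are smooth.

The result has three limitations. First, the Langevin law is reached as a limit, and we do not know whether a single Euler flow can have it exactly. Second, the uniqueness in Definition 1.3 concerns only acquisitions with continuous velocity. Third, the fields need not be continuous. They balance momentum in the sense of distributions, and their individual particles need not obey $\ddot X=-\nabla p$.

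Some roughness is necessary. Euler flows that are Hölder continuous with exponent above $1/3$ conserve energy [6], so they cannot approximate (3). It remains to decide whether the characterization holds for Hölder fields below this exponent, and which further constraints appear for vanishing viscosity limits of Navier–Stokes solutions.
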